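# Optimal Catalyst Acceleration for Non-convex Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catalyst combines a Moreau envelope with Nesterov extrapolation. Li et al. brought it to Decentralized Federated Learning (DFL) as DFedCata, but their bound does not improve the order of convergence. We determine how much acceleration is possible. The relevant parameter is the weak convexity modulus $\rho\le L$ of the local losses, which every $L$-smooth loss has. We give a Catalyst method, CataSlide, and a lower bound for zero-respecting algorithms. Apart from an additive start-up and finishing cost, and for heterogeneity above a constant threshold, they match up to a universal constant, jointly in curvature, heterogeneity, noise, local steps, number of clients and spectral gap. Relative to the best known non-convex rates, the statistical term improves by a factor $L/\rho$. The network term improves by at least $\sqrt{L/\rho}$, up to a logarithm, and with enough local steps it is bounded independently of $L$.

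## I. Introduction

In DFL, $m$ clients train one model without a server. In each round a client evaluates up to $K$ stochastic gradients of its own loss and then talks to its neighbors. Rounds are expensive, and their number grows with the differences between the clients' data and with the sparsity of the network.

Li et al. [1] proposed DFedCata to reduce this number. They assume $L$-smooth losses, gradient variance $\sigma^2$ and $(G,B)$-bounded heterogeneity. Their main theorem states an $O(T^{-1/2})$ bound on the squared gradient norm after $T$ rounds. Decentralized SGD already has this order [2], and methods with multiple gossip steps are nearly optimal when curvature is described by $L$ alone [3], [4]. This leaves a question: *can Catalyst and local steps improve the order of convergence in non-convex DFL, and by exactly how much?*

We answer it by tracking the negative curvature $\rho$ separately from $L$. This restricts nothing, since $\rho=L$ is always valid. A convex loss with a mild non-convex regularizer has $\rho\ll L$. Let $\Delta$ bound the initial gap, let the spectral gap be at least $\chi^{-2}$, and let $\varepsilon$ be the target gradient norm. Put

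$$\kappa=\frac L\rho,\qquad N=\frac{\rho\Delta}{\varepsilon^2},\qquad H=\frac G\varepsilon+B,\qquad h=\min\{H,\sqrt\kappa\},\qquad S=\frac{\sigma^2}{K\varepsilon^2}.$$

We show that the optimal number of rounds has order $N\mathcal T$, where

$$\mathcal T=\chi h+\frac{\sqrt\kappa}{K}+\frac Sm+\sqrt\kappa\,\tau\!\Big(\frac S{\sqrt\kappa}\Big),\qquad 
\tau(s)=\begin{cases}s,&s\le1,\\ \sqrt s,&1<s\le\chi^2,\\ \chi\log(es/\chi^2),&s>\chi^2.\end{cases}\tag{1}$$

| Method | Rounds to reach $\mathbb E\Vert\nabla f\Vert^2\le\varepsilon^2$ |
|---|---|
| Local decentralized SGD [2] | $O(\kappa N(S/m+\chi^2H+\chi\sqrt S))$ |
| DeTAG [3], MG-DSGD [4], with batch size $K$ | $\widetilde O(\kappa N(S/m+\chi))$ |
| This paper (Corollary 1) | $\Theta(N\mathcal T)$ |

Our contributions are the following.

- We construct CataSlide and prove the bound $O(N\mathcal T)$, plus an additive cost, on every network (Theorem 1). The leading term hides no logarithm.
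- We prove a matching lower bound (Theorem 2). Its hard instance is weakly convex at every client, and its heterogeneity does not grow with $N$.
- We show that local steps can reduce the optimal number of rounds by an unbounded factor. We also show that the independence of the spectral gap claimed in [1] cannot hold.

## II. Related Work

**Decentralized Federated Learning.** Koloskova et al. [2] analyze local decentralized SGD under bounded heterogeneity. Lu and De Sa [3] and Yuan et al. [4] give the closest results: for $\rho=L$ and unrestricted heterogeneity, their upper and lower bounds agree up to logarithms. Tyurin and Richtárik [5] use spanning trees and pool gradients only from nearby workers, an idea that our cells adapt.

For convex losses, Kluger et al. [6] obtain near-optimal rates. A proximal point loop around their method can be expected to give $\widetilde O(N(\chi\sqrt\kappa+S/m))$. The bound (1) is smaller when $H\ll\sqrt\kappa$, $S\ll\chi^2\sqrt\kappa$ and $\chi K\gg1$, unless $S/m$ dominates.

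**Acceleration Techniques.** Catalyst is due to Lin et al. [7]. Proximal point methods that exploit $\rho\ll L$ on one machine appear in [8]–[10], and our last phase follows the increasing regularization of Allen-Zhu [10]. Our inner solver combines accelerated stochastic approximation [11] with a variant of accelerated gradient sliding [12]. Sliding on a consensus penalty is used in [13], and polynomial gossip in [14]. A communication cost proportional to $\chi$ times a Lipschitz constant is known for non-smooth convex problems [15]. Our drift correction is the classical method of multipliers.

**Lower Bounds for DFL.** We use zero-chains [16], Bernoulli oracles [17], and the splitting of alternate links between machines [18]. Woodworth et al. [19] use links of bounded slope to show that local computation and parallelism compete in homogeneous convex problems. Quadratic chains are inserted into a non-convex chain in [20], and random discovery times on graphs are studied in [5]. What we add is a chain whose internal forces are controlled by the global gradient. They can therefore be clipped without creating stationary points.

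## III. Methodology

### A. Notations and Problem Setup

We minimize $f=\frac1m\sum_{i=1}^mf_i$ over $\mathbb R^d$, with $m\ge2$, starting from $0$, where $f(0)-\inf f\le\Delta$. In one round each client makes at most $K$ sequential oracle calls and then sends messages to its neighbors. The graph and the problem parameters are known. The symbol $\lesssim$ hides universal constants only.

For $X=(x_1,\dots,x_m)$ we use the inner product $\langle X,Y\rangle=\frac1m\sum_i\langle x_i,y_i\rangle$, and we identify $x\in\mathbb R^d$ with $(x,\dots,x)$. Then $F(X)=\frac1m\sum_if_i(x_i)$ has gradient $(\nabla f_i(x_i))_i$. We write $W$ for the mixing matrix and $J$ for exact averaging. The smallest number of clients in a graph ball of radius $r$ is $v(r)$.

### B. CataSlide Algorithm

**Pooling samples in cells.** Let $s=S/\sqrt\kappa$ and set

$$r=\begin{cases}0,&s\le1,\\ \lceil\sqrt s\rceil,&1<s\le\chi^2,\\ (1+\lceil8\log(s/\chi^2)\rceil)\lceil\chi\rceil,&s>\chi^2.\end{cases}\tag2$$

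Choose a maximal set of centers at pairwise distance greater than $2r$. Assign each client to its nearest center, breaking ties by a fixed order. Each resulting cell contains a ball of radius $r$ and has a spanning tree of depth at most $2r$. Averaging within cells is an orthogonal projection $Q$, computable in $4r$ rounds. For $r=0$ we have $Q=I$.

If $r=0$, a block consists of $k=K$ steps with batch size one. Otherwise it consists of $k=1$ step with batch size $rK$. We write $\hat g(X)$ for the clients' minibatch gradients at $X$. With $r_+=\max\{r,1\}$, define

$$\varphi_r(\cos\theta)=\frac1{(r+1)^2}\sum_{a,b=0}^r\cos((a-b)\theta),\qquad P=I-\varphi_{r_+}(W),$$

$$\gamma=\frac1{15}\min\Big\{1,\frac{r_+^2}{\chi^2}\Big\},\qquad \nu^2=\frac{k\sigma^2}{r_+Kv(r)}.$$

The Fejér polynomial $\varphi_r$ has degree $r$, so applying $P$ takes $r_+$ rounds.

**Algorithm 1: $\mathrm{Slide}(Z,C,\mu,\delta)$.** Set

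$$M=\Big\lceil\frac4\delta\Big(\frac h{\sqrt\gamma}+\frac{\sqrt\kappa}k\Big)+\frac{2\nu^2}{\delta^2k\varepsilon^2}\Big\rceil,\quad n=kM,\quad A_j=\frac{j(j+1)}2,\quad b=\delta\mu A_n,\quad \Lambda=\frac b{2k^2}.\tag3$$

Let $I_t=\{(t-1)k+1,\dots,tk\}$ and $\omega_t=\sum_{j\in I_t}j$. Start from $X_0=U_0=V^0=Z$. For $t=1,\dots,M$:

1. Extrapolate and communicate:
$$Y^t=\frac{A_{(t-1)k}X_{(t-1)k}+\omega_tV^{t-1}}{A_{tk}},\qquad \Gamma^t=\Lambda QPY^t.$$
2. For $j\in I_t$, compute
$$\begin{aligned}
\widetilde X_j&=(A_{j-1}X_{j-1}+jU_{j-1})/A_j,\qquad g_j=Q\hat g(\widetilde X_j)+C+\mu(\widetilde X_j-Z),\\
U_j&=\arg\min_U\Big\{\langle g_j+\Gamma^t,U\rangle+\frac b{2\omega_t}\|U-V^{t-1}\|^2+\frac b{2j}\|U-U_{j-1}\|^2\Big\},\\
X_j&=(A_{j-1}X_{j-1}+jU_j)/A_j.
\end{aligned}$$
3. Set $V^t=\omega_t^{-1}\sum_{j\in I_t}jU_j$.

Return $Z^+=X_n$ and $C^+=C+A_n^{-1}\sum_t\omega_t\Gamma^t$.

**Algorithm 2: CataSlide.** Let $\delta_0=10^{-3}$, $R=\lceil N\rceil$, $q=\max\{1,\lceil\log_2\kappa\rceil\}$ and $Z_0=0$.

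1. If $H\le\sqrt\kappa$, keep every correction $C_l$ equal to zero. Otherwise set $C_0=(J-Q)\bar g_0$, where $\bar g_0$ averages $n$ minibatch gradients at $0$ and $n$ is given by (3) with $\delta=\delta_0$.
2. For $l=0,\dots,R-1$, compute $(Z_{l+1},C_{l+1})=\mathrm{Slide}(Z_l,C_l,2\rho,\delta_0)$.
3. Using a shared seed, draw $Z_1'$ uniformly from $Z_0,\dots,Z_{R-1}$. If $H>\sqrt\kappa$, replace it by $JZ'_1$ and reset $r$ to the graph diameter, so that $Q=J$.
4. For $j=1,\dots,q-1$, let $Z'_{j+1}$ be the first output of $\mathrm{Slide}(Z'_j,0,2^j\rho,\delta_0/q^2)$. Output $Z'_q$.

**The role of the Moreau envelope.** There are two proximal anchors. The slow anchor $Z$ makes every local loss strongly convex. The fast anchor $V^{t-1}$ changes once per block, as in DFedCata, and lets one message $\Gamma^t$ serve for all $k$ local steps.

**The role of Nesterov extrapolation.** For $t\ge2$,

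$$Y^t=X_{(t-1)k}+\beta_t(X_{(t-1)k}-X_{(t-2)k}),\qquad \beta_t=\frac{\omega_tA_{(t-2)k}}{\omega_{t-1}A_{tk}}.$$

Thus the clients gossip an extrapolated model. If $r=0$ and $H\le\sqrt\kappa$, the only communication is one multiplication by $W$ per round.

## IV. Theoretical Analysis

### A. Definitions and Assumptions

**Definition 1 (Mixing matrix).** $W$ is symmetric, nonnegative and stochastic, and its positive off-diagonal entries are the edges of the graph. For $\chi\ge1$ we write $W\in\mathcal W(m,\chi)$ if $1-\|W-J\|\ge\chi^{-2}$.

**Definition 2 (Zero-respecting algorithm).** A call at client $i$ *precedes* the later calls at $i$, and the calls at $j\ne i$ made at least $\mathrm{dist}(i,j)$ rounds later. A possibly randomized algorithm is zero-respecting if each query is supported on the union of the supports of the preceding responses. Its output must be supported on the union of the supports of all responses. Message sizes are unrestricted.

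This is the usual class for decentralized lower bounds [3]–[5]. It contains DFedCata and CataSlide.

**Assumption 1 (Curvature).** Each $f_i$ is $L$-smooth and $f_i+\frac\rho2\|\cdot\|^2$ is convex, where $0<\rho\le L$.

**Assumption 2 (Bounded variance).** Each oracle call uses a fresh independent sample and returns an unbiased estimate of $\nabla f_i$ with variance at most $\sigma^2$.

**Assumption 3 (Bounded heterogeneity).** For all $x$, $\frac1m\sum_i\|\nabla f_i(x)\|^2\le G^2+B^2\|\nabla f(x)\|^2$, where $B\ge1$.

Every problem covered by [1, Theorem 1] satisfies these assumptions for some $\rho\le L$.

### B. Optimization Analysis

**Primary Challenges.** Synchronizing the network after every accelerated step costs $\chi\sqrt\kappa$ rounds per proximal step, and so cannot give (1). We let the clients disagree throughout the main phase and include the disagreement in the Moreau envelope. Each subproblem then needs only constant relative accuracy.

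**Theorem 1.** *Let Assumptions 1–3 hold and let $W\in\mathcal W(m,\chi)$. CataSlide, run with accuracy parameter $\varepsilon/62$, returns $(x_1,\dots,x_m)$ with mean $\bar x$ such that*

$$\frac1m\sum_i\mathbb E\|\nabla f(x_i)\|^2\le\varepsilon^2,\qquad \mathbb E\|\nabla f(\bar x)\|^2\le\varepsilon^2.$$

*Its number of rounds satisfies*

$$T\lesssim\big(N+\log^5(2\kappa)\log(2m)\big)\,\mathcal T.$$

**Remark 1.** For any $G$ and $B$, the leading term obeys

$$N\mathcal T\lesssim\frac{\rho\Delta\sigma^2}{mK\varepsilon^4}+\frac{\chi\sqrt{L\rho}\,\Delta}{\varepsilon^2}\log\Big(e+\frac S{\chi^2\sqrt\kappa}\Big).$$

The bounds of [3], [4] have $L$ in place of both $\rho$ and $\sqrt{L\rho}$. If $K\ge\sqrt\kappa+\sigma^2/\varepsilon^2$, then

$$N\mathcal T\asymp\chi\Delta\min\Big\{\frac{\rho G}{\varepsilon^3}+\frac{\rho B}{\varepsilon^2},\ \frac{\sqrt{L\rho}}{\varepsilon^2}\Big\},$$

and the first entry does not involve $L$.

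### C. Lower Bound Analysis

**Primary Challenges.** A hard instance needs $N$ non-convex stages, each containing a convex chain of length up to order $\sqrt\kappa$. If its links are simply split between clients, the heterogeneity grows with the number of stages. Clipping the link forces removes this growth, but could create stationary points. Lemma 5 shows that it does not in our construction.

**Theorem 2.** *There are universal constants $c,c',H_0>0$ with the following property. Suppose that $2\le\chi\le m$, $H\ge H_0$ and $N\ge c'\log(2m)$. Then there are $W\in\mathcal W(m,\chi)$ and a problem satisfying Assumptions 1–3 on which every zero-respecting algorithm with $T\le cN\mathcal T$ rounds has $\mathbb E\|\nabla f(\hat x)\|^2\ge2\varepsilon^2$ at its output $\hat x$.*

**Corollary 1.** *If in addition $N\ge\log^5(2\kappa)\log(2m)$, the minimax number of rounds for zero-respecting algorithms is $\Theta(N\mathcal T)$.*

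**Remark 2.** Take $\sigma=0$ and $\sqrt\kappa\gg\chi H$. The optimal cost is $\Theta(N\sqrt\kappa)$ for $K=1$ and $\Theta(N\chi H)$ for $K\ge\sqrt\kappa/(\chi H)$. Local steps therefore give a linear speedup up to this value of $K$, and none beyond it. No similarity of Hessians is needed.

## V. Discussion

### A. The dependence on the spectral gap

Take $\sigma=0$ and start from zero. Then [1, Theorem 1] would give accuracy $\varepsilon$ in a number of rounds independent of $m$ and $W$. Theorem 2 with $\rho=L$ and $\chi=m\to\infty$ rules this out. The proof in [1], when bounding its quantity $\mathbf c_k^t$, replaces $\mathbf x_{i,0}^t-\bar{\mathbf x}^t$ by $\beta(\bar{\mathbf x}^t-\bar{\mathbf x}^{t-1})$. This presupposes exact consensus.

### B. Scope

CataSlide modifies DFedCata, and we make no claim that the original iteration attains (1). Cell averaging and global averaging use the graph itself, beyond multiplication by $W$. The lower bound is a worst case over dimensions and over networks with a given spectral gap, and its term $\chi h$ requires $H\ge H_0$. We do not study generalization.

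## VI. Conclusion

The benefit of Catalyst in non-convex DFL is governed by the ratio of positive to negative curvature. Formula (1) quantifies it. The four terms are the costs of heterogeneity, sequential local computation, sampling, and collecting samples across the network. Each is necessary, and one method attains all four.

## Appendix: Proofs of the Theoretical Analysis

### A. Proofs for the Optimization Error

#### 1) Important Lemmas

**Lemma 1 (Mixing and volume).** *We have $\gamma(I-J)\preceq P\preceq I-J$. For integers $r\ge1$ and $a\ge0$,*

$$\frac1{v(r)}\le\frac1m+\frac1r,\qquad \frac1{v((a+1)\lceil\chi\rceil)}\le\frac2m+\frac{(14/15)^{2a}}\chi.$$

*The diameter of the graph is $O(\chi\log(2m))$.*

*Proof.* Let $r\ge1$. We have $\varphi_r(1)=1$ and

$$\varphi_r(\cos\theta)=\Big(\frac{\sin((r+1)\theta/2)}{(r+1)\sin(\theta/2)}\Big)^2\in[0,1].$$

Every other eigenvalue of $W$ is $\cos\theta$ with $\theta\in(0,\pi]$ and $\theta^2\ge2/\chi^2$. If $\theta\ge\pi/(r+1)$, then $(r+1)\sin(\theta/2)\ge\sqrt2$, so $\varphi_r\le1/2$. Otherwise use $1-\cos x\ge2x^2/\pi^2$ for $|x|\le\pi$. The mean of $(a-b)^2$ over $0\le a,b\le r$ is $r(r+2)/6$, so

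$$1-\varphi_r(\cos\theta)\ge\frac{2r^2}{3\pi^2\chi^2}\ge\frac{r^2}{15\chi^2}.$$

This proves the claim on $P$. Connectivity gives $v(r)\ge\min\{m,r+1\}$, which is the first volume bound.

The matrix $O=\varphi_{\lceil\chi\rceil}(W)^a$ satisfies $\|O-J\|\le(14/15)^a$, and $O_{ij}=0$ when $\mathrm{dist}(i,j)>a\lceil\chi\rceil$. Let $\mathcal A$ be a ball of radius $\lceil\chi\rceil$, and let $\mathcal A'$ be the concentric ball of radius $(a+1)\lceil\chi\rceil$. The vector $O\mathbf 1_{\mathcal A}$ is supported on $\mathcal A'$. Its entries sum to $|\mathcal A|$, and their squares sum to at most $|\mathcal A|^2/m+(14/15)^{2a}|\mathcal A|$. By Cauchy–Schwarz,

$$\frac1{|\mathcal A'|}\le\frac1m+\frac{(14/15)^{2a}}{|\mathcal A|},$$

which gives the second bound. Finally, every entry of $O$ is positive once $(14/15)^a<1/m$. ∎

**Lemma 2 (Cost of a call).** *With the radius (2), Slide takes $O(\delta^{-2}\mathcal T)$ rounds. If $H>\sqrt\kappa$ and $r$ is the diameter, it takes $O(\delta^{-2}\log(2m)\mathcal T)$ rounds.*

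*Proof.* A block takes $O(r_+)$ rounds. By (3) and $1\le h\le\sqrt\kappa$,

$$\delta^2r_+M\lesssim\begin{cases}\chi h+\sqrt\kappa/K+S,&r=0,\\ \chi h+r\sqrt\kappa+S/v(r),&r\ge1.\end{cases}$$

If $s\le1$, then $S=\sqrt\kappa\,\tau(s)$. If $s>1$, then $r\lesssim\tau(s)$, and Lemma 1 gives

$$S/v(r)\le 2S/m+\sqrt\kappa\min\{\sqrt s,\chi\}.$$

For the last claim, use $v(r)=m$, $h=\sqrt\kappa$ and the diameter bound. ∎

Now fix a call in which $Z$ and $C$ lie in the range of $Q$ and $JC=0$. The algorithm preserves these properties, because $JQ=J$ and $JP=0$. Define

$$p=\arg\min_{x\in\mathbb R^d}\Big\{f(x)+\frac\mu2\|x-Z\|^2\Big\},\qquad E=\mu\|Z-p\|,$$

$$D=Q\nabla F(p)+C+\mu(p-Z),\qquad \Theta=\delta\Big(E^2+\varepsilon^2+\frac{\|D\|^2}{h^2}\Big).$$

Optimality of $p$ gives $\nabla f(p)=\mu(JZ-p)$. Hence $JD=0$ and $\|\nabla f(p)\|\le E$.

**Lemma 3 (One call).** *If $2\rho\le\mu\le2L$ and $\delta\le10^{-3}$, then, conditionally on the input,*

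$$\mu^2\,\mathbb E\|Z^+-p\|^2\le4\Theta,\qquad \mathbb E\|D+C^+-C\|^2\le\frac{9L}\mu\Theta.$$

*Proof.* On the range of $Q$, define

$$\Phi(X)=F(X)+\langle C,X\rangle+\frac\mu2\|X-Z\|^2,\qquad \mathcal P(X)=\frac\Lambda2\langle X,PX\rangle.$$

The function $\Phi$ is $\mu/2$-strongly convex and $L'$-smooth, where $L'=L+\mu\le3L$, and $\nabla\Phi(p)=D$. The function $\mathcal P$ is convex and $\Lambda$-smooth, with $\mathcal P(p)=0$ and $\nabla\mathcal P(Y^t)=\Gamma^t$. The errors $\xi_j=g_j-\nabla\Phi(\widetilde X_j)$ are martingale differences. There are at most $m/v(r)$ cells, so $\mathbb E\|\xi_j\|^2\le\nu^2$.

We use a standard estimate. Let $\phi$ be convex and $\ell$-smooth, let $a\ge0$ and $w>0$, and put $y=\frac{ax+wu}{a+w}$ and $x^+=\frac{ax+wu^+}{a+w}$. Then

$$\begin{aligned}(a+w)(\phi(x^+)-\phi(p))\le{}&a(\phi(x)-\phi(p))+w\langle\nabla\phi(y),u^+-p\rangle\\&-\frac w{2\ell}\|\nabla\phi(y)-\nabla\phi(p)\|^2+\frac{\ell w^2}{2(a+w)}\|u^+-u\|^2.\end{aligned}\tag4$$

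It follows by combining smoothness between $y$ and $x^+$, convexity between $y$ and $x$, and

$$\phi(p)\ge\phi(y)+\langle\nabla\phi(y),p-y\rangle+\frac1{2\ell}\|\nabla\phi(y)-\nabla\phi(p)\|^2.\tag5$$

Apply (4) to $\Phi$ at step $j$, with $(a,w)=(A_{j-1},j)$. Its last term is at most $L'\|U_j-U_{j-1}\|^2$. Moreover $L'\le\frac32\kappa\mu\le b/4$, because $n\ge4\sqrt\kappa/\delta$.

Apply (4) also to $\mathcal P$ at block $t$, with $(a,w)=(A_{(t-1)k},\omega_t)$. Since $\omega_t^2\le2k^2A_{tk}$, its last term is at most $\frac b2\|V^t-V^{t-1}\|^2$.

The inner products in all these inequalities add up to $\sum_t\sum_{j\in I_t}j\langle g_j+\Gamma^t-\xi_j,U_j-p\rangle$. The definition of $U_j$ gives

$$j(g_j+\Gamma^t)=-\frac{jb}{\omega_t}(U_j-V^{t-1})-b(U_j-U_{j-1}).\tag6$$

By the three-point identity and Jensen's inequality,

$$\begin{aligned}\sum_{j\in I_t}j\langle g_j+\Gamma^t,U_j-p\rangle\le{}&\frac b2\big(\|V^{t-1}-p\|^2-\|V^t-p\|^2-\|V^t-V^{t-1}\|^2\big)\\&+\frac b2\sum_{j\in I_t}\big(\|U_{j-1}-p\|^2-\|U_j-p\|^2-\|U_j-U_{j-1}\|^2\big).\end{aligned}$$

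For the noise, Young's inequality gives

$$-j\,\mathbb E\langle\xi_j,U_j-p\rangle=-j\,\mathbb E\langle\xi_j,U_j-U_{j-1}\rangle\le\frac{j^2\nu^2}b+\frac b4\mathbb E\|U_j-U_{j-1}\|^2.$$

When we sum, all squared increments cancel. To bound the left side from below, use $JD=0$ and Lemma 1:

$$\begin{aligned}\Phi(X)-\Phi(p)+\mathcal P(X)&\ge\frac\mu4\|X-p\|^2+\langle D,X-JX\rangle+\frac{\Lambda\gamma}2\|X-JX\|^2\\&\ge\frac\mu4\|X-p\|^2-\frac{\|D\|^2}{2\Lambda\gamma}.\end{aligned}$$

Let $\bar g=A_n^{-1}\sum_jj\nabla\Phi(\widetilde X_j)$. Multiply the summed inequality by $\mu/A_n$, and use Jensen's inequality, $\sum_jj^2\le nA_n$ and $\Lambda\ge\delta\mu M^2/4$. This gives

$$\begin{aligned}&\mathbb E\Big[\frac{\mu^2}4\|X_n-p\|^2+\frac\mu{6L}\|\bar g-D\|^2+\frac{\delta\mu^2}2\big(\|U_n-p\|^2+\|V^M-p\|^2\big)\Big]\\&\qquad\le\delta E^2+\frac{2\nu^2}{\delta n}+\frac{2\|D\|^2}{\delta M^2\gamma}\le\Theta,\end{aligned}\tag7$$

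where the last step uses (3). The first claim follows.

Now sum (6) over all steps and put $\bar\xi=A_n^{-1}\sum_jj\xi_j$. We obtain

$$D+C^+-C=-(\bar g-D)-\bar\xi-\delta\mu(U_n+V^M-2Z).$$

By (7), the first term has second moment at most $6L\Theta/\mu$. The second has second moment at most $2\nu^2/n\le\delta\Theta$. That of the third is at most

$$4\delta^2\mu^2\,\mathbb E\big(\|U_n-p\|^2+\|V^M-p\|^2+2\|Z-p\|^2\big)\le16\delta\Theta.$$

Since $L/\mu\ge1/2$, we have $\sqrt{6L/\mu}+5\sqrt\delta\le3\sqrt{L/\mu}$. Minkowski's inequality gives the second claim. ∎

**Lemma 4 (Drift).**

*(a) If $C=0$ and either $H\le\sqrt\kappa$ or $Q=J$, then $\Theta\le6\delta(E^2+\varepsilon^2)$.*

*(b) If $H>\sqrt\kappa$, the calls in step 2 of Algorithm 2 satisfy*

$$\mathbb E\|D_0\|^2\le6L\Delta+\varepsilon^2,\qquad \mathbb E\|D_{l+1}\|^2\le\kappa\,\mathbb E[137\Theta_l+32E_l^2].$$

*Proof.* (a) If $Q=J$, then $D=JD=0$. If $H\le\sqrt\kappa$, Assumption 3 gives

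$$\|D\|\le G+(B+1)E\le H(\varepsilon+2E),$$

so $\|D\|^2\le5h^2(\varepsilon^2+E^2)$.

(b) Here $\mu=2\rho$. The function $F_\mu=F+\frac\mu2\|\cdot\|^2$ is convex and $3L$-smooth, and $J\nabla F_\mu(p_l)=\mu JZ_l$. In particular,

$$D_0=(Q-J)(\nabla F_\mu(p_0)-\bar g_0),\qquad\langle\nabla F_\mu(p_0),p_0\rangle=0.$$

By (5),

$$\|\nabla F_\mu(p_0)-\nabla F_\mu(0)\|^2\le6L(F_\mu(0)-F_\mu(p_0))\le6L\Delta.$$

The sampling error contributes at most $\nu^2/n\le\varepsilon^2$. This proves the first bound.

Next, write $u=\nabla F_\mu(p_{l+1})-\nabla F_\mu(p_l)$ and $z=Z_{l+1}-Z_l$. Then

$$\langle u,p_{l+1}-p_l\rangle=\mu\langle z,p_{l+1}-p_l\rangle.$$

Strong convexity gives $\|p_{l+1}-p_l\|\le2\|z\|$. Cocoercivity then gives $\|u\|^2\le6L\mu\|z\|^2=3\kappa\mu^2\|z\|^2$, so $\|Qu-\mu z\|^2\le8\kappa\mu^2\|z\|^2$. We also have

$$D_{l+1}=(D_l+C_{l+1}-C_l)+(Qu-\mu z).$$

Lemma 3 bounds the first term and gives $\mu^2\mathbb E\|z\|^2\le\mathbb E[2E_l^2+8\Theta_l]$. Therefore

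$$\mathbb E\|D_{l+1}\|^2\le\kappa\,\mathbb E[9\Theta_l+16(2E_l^2+8\Theta_l)].\qquad∎$$

#### 2) Proof of Theorem 1

We analyze the run with accuracy parameter $\varepsilon$ and rescale at the end.

**(a) Descent of the envelope.** Let $\mu=2\rho$ and $\Psi(Z)=\min_x\{f(x)+\frac\mu2\|x-Z\|^2\}$. Then $\Psi\ge\inf f$ and $\Psi(0)\le f(0)$. Testing $\Psi(Z_{l+1})$ at $p_l$ gives

$$\Psi(Z_{l+1})\le\Psi(Z_l)-\frac{E_l^2}{2\mu}+\frac\mu2\|Z_{l+1}-p_l\|^2.$$

Put $\mathcal E=\sum_{l<R}\mathbb E[E_l^2]$ and $\vartheta=\sum_{l<R}\mathbb E[\Theta_l]$. Lemma 3 and $\rho\Delta\le R\varepsilon^2$ give

$$\mathcal E\le4R\varepsilon^2+4\vartheta.$$

If $H\le\sqrt\kappa$, Lemma 4(a) gives $\vartheta\le6\delta_0(\mathcal E+R\varepsilon^2)$. Otherwise $h^2=\kappa$, and Lemma 4(b) gives

$$\vartheta\le\delta_0(33\mathcal E+8R\varepsilon^2+137\vartheta).$$

In both cases $4\vartheta\le\mathcal E/2+R\varepsilon^2$. Hence $\mathcal E\le10R\varepsilon^2$.

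**(b) From the envelope to the gradient.** Let $p_j'$ and $E_j'$ correspond to the center $Z_j'$ and to $\mu_j=2^j\rho$. Averaging a center leaves $p$ unchanged and does not increase $E$. Thus $\mathbb E[(E_1')^2]\le10\varepsilon^2$. By strong convexity,

$$\|p'_j-p'_{j+1}\|\le\frac{E'_j+\mu_{j+1}\|Z'_{j+1}-p'_j\|}{\mu_{j+1}-\rho}.$$

Since $\mu_{j+1}/(\mu_{j+1}-\rho)\le1+2^{-j}\le3/2$, the triangle inequality gives

$$E'_{j+1}\le(1+2^{-j})E'_j+5\mu_j\|Z'_{j+1}-p'_j\|.$$

Let $a_j=(\mathbb E[(E'_j)^2])^{1/2}+\varepsilon$. By Lemmas 3 and 4(a), the last term has root mean square at most $5\sqrt{24\delta_0}\,a_j/q\le a_j/q$. Hence $a_{j+1}\le(1+2^{-j}+1/q)a_j$, and $a_q\le e^2a_1\le31\varepsilon$.

Because $\mu_q\ge L$, both $\|\nabla f(\bar x)\|$ and $(\frac1m\sum_i\|\nabla f(x_i)\|^2)^{1/2}$ are at most

$$\|\nabla f(p'_q)\|+L\|Z_q'-p'_q\|\le2E'_q.$$

Their second moments are therefore at most $(62\varepsilon)^2$.

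**(c) Counting rounds.** By Lemmas 1 and 2, steps 1 and 3 cost $O(\log(2m)\mathcal T)$, step 2 costs $O(R\mathcal T)$, and step 4 costs $O(q^5\log(2m)\mathcal T)$. Since $\tau(s)/s$ is nonincreasing, replacing $\varepsilon$ by $\varepsilon/62$ changes only the constants. ∎

### B. Proofs for the Lower Bound

The symbols $n$, $R$ and $q$ are reused in this part.

#### 1) Important Lemmas

Fix $R\ge1$ and an even $n\ge2$, and let $d=R(n+1)$. Order the coordinates $x_{a,j}$, for $1\le a\le R$ and $0\le j\le n$, lexicographically. Let $\mathrm{prog}(x)$ be the position of the last nonzero coordinate, with $\mathrm{prog}(0)=0$.

Put $w_{a,j}=x_{a,j}$ for $j\in\{0,n\}$ and $w_{a,j}=\sqrt n\,x_{a,j}$ otherwise. Write $u_a=w_{a,0}$, $v_a=w_{a,n}$ and $v_0=1$. Define

$$(\mathbf Ax)_{a,j}=\sqrt n\,(w_{a,j-1}-w_{a,j}),\qquad1\le j\le n,$$

so that $\|\mathbf A\|\le2n$. Let $\mathbf A_1$ and $\mathbf A_2$ consist of the rows with odd and even $j$, respectively. For $i=1,2$, set

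$$\mathcal L_i(x)=\max_{y\in\mathcal Y}\Big\{\langle y,\mathbf A_ix\rangle-\frac12\|y\|^2\Big\},\qquad \mathcal Y=\{y:\|y\|\le1,\ \|y\|_\infty\le n^{-1/2}\}.$$

These functions are convex, nonnegative and $4n^2$-smooth, and they vanish at $0$. Their gradients are $\mathbf A_i^\top y^{(i)}$, where $y^{(i)}$ is the projection of $\mathbf A_ix$ onto $\mathcal Y$. Let $y=(y_{a,j})$ collect both projections. Zeroing a coordinate preserves membership in $\mathcal Y$, so $y_{a,j}=0$ whenever $(\mathbf Ax)_{a,j}=0$.

Let $\alpha(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Let

$$\beta(t)=\int_{-\infty}^t\big(1-\mathrm{dist}(z,[-1,2])\big)_+dz,\qquad\zeta(t)=\int_t^\infty\min\{1,(-z)_+\}\,dz,$$

and define

$$\Upsilon(x)=\sum_{a=1}^R\big[\zeta(u_a)-\alpha(v_{a-1})\beta(u_a)\big],\qquad \hat f=\Upsilon+\mathcal L_1+\mathcal L_2.$$

Since $0\le\beta\le4$, we have $\hat f(0)-\inf\hat f\le4R$. Every partial derivative of $\Upsilon$ is nonpositive. Its summands use disjoint variables, and their $vv$, $uv$ and $uu$ derivatives are bounded almost everywhere by $24$, $3/2$ and $2$. Hence $\Upsilon$ is $26$-smooth.

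**Lemma 5 (Hard function).** *For every $x$:*

*(a) $\|y\|\le4\|\nabla\hat f(x)\|$.*

*(b) If $\mathrm{prog}(x)<d$, then $\|\nabla\hat f(x)\|\ge1/4$.*

*(c) The gradients of $\Upsilon,\mathcal L_1,\mathcal L_2$ vanish beyond position $\mathrm{prog}(x)+1$. Let that position be $(a,j)$. Only $\Upsilon$ contributes there if $j=0$, only $\mathcal L_1$ if $j$ is odd, and only $\mathcal L_2$ if $j>0$ is even. The contribution has absolute value at most $\sqrt n$.*

*Proof.* Let $\eta_a$ be the norm of the part of $\nabla\hat f(x)$ in stage $a$. By the scaling of $w$ and Cauchy–Schwarz,

$$\sum_{j=0}^n|\partial_{w_{a,j}}\hat f|\le\sqrt3\,\eta_a.$$

The link terms telescope. For $1\le j\le n$,

$$\sum_{l=0}^n\partial_{w_{a,l}}\hat f=\partial_{u_a}\Upsilon+\partial_{v_a}\Upsilon,\qquad \sum_{l=0}^{j-1}\partial_{w_{a,l}}\hat f=\partial_{u_a}\Upsilon+\sqrt n\,y_{a,j}.$$

The two derivatives of $\Upsilon$ have the same sign. It follows that

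$$|\partial_{u_a}\Upsilon|\le\sqrt3\,\eta_a,\qquad\sqrt n\,|y_{a,j}|\le4\eta_a.\tag8$$

Squaring and summing the second bound proves (a).

Suppose that $\|\nabla\hat f(x)\|<1/4$. By (a) and (8), both projections lie in the interior of $\mathcal Y$, so $y=\mathbf Ax$. Therefore

$$|u_a-v_a|\le\sum_j|y_{a,j}|/\sqrt n<1.$$

If $v_{a-1}\ge1$ and $u_a\le2$, then $\partial_{u_a}\Upsilon=\zeta'(u_a)-\beta'(u_a)\le-1$, contradicting (8). Thus $v_{a-1}\ge1$ implies $u_a>2$ and then $v_a>1$. By induction $v_R>1$, which proves (b).

For (c), use $\alpha(0)=\alpha'(0)=\zeta'(0)=0$ and the fact that a link between two zero coordinates has $y_{a,j}=0$. The remaining contribution is at most $1$ for $j=0$, and at most $n|y_{a,j}|\le\sqrt n$ otherwise. ∎

**Lemma 6 (Hard network).** *For $2\le\chi\le m$ there is a positive semidefinite mixing matrix $W_0$ with the following properties.*

*(a) Its spectral gap is $\gtrsim\chi^{-2}$.*

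*(b) There are disjoint sets $\mathcal A_1,\mathcal A_2$, each of at least $m/14$ clients, at distance at least $\chi/14$.*

*(c) At most $c_1e^{c_1l/\chi}$ clients lie at distance exactly $l$ from any client, where $c_1$ is universal.*

*Proof.* For $m<7$, take $W_0=J$ and two singletons. Otherwise let $\ell=\max\{1,\lfloor\chi/7\rfloor\}\ge\chi/14$. Cut the $m$-cycle into $q=\lfloor m/(7\ell)\rfloor\ge1$ arcs with lengths in $[7\ell,14\ell]$.

For all large $q$ there is a $4$-regular graph on $q$ vertices whose second adjacency eigenvalue is at most $3.5$ [21]. Using paths for the finitely many remaining sizes, we obtain for every $q$ a graph of degree at most $4$ such that

$$\sum_a(b_a-\bar b)^2\lesssim\sum_{a\sim a'}(b_a-b_{a'})^2\qquad\text{for all }b\in\mathbb R^q.\tag9$$

Call positions $\ell,2\ell,3\ell,4\ell$ of each arc its ports. Realize each edge of this graph as a chord between ports of the corresponding arcs, using each port at most once. The resulting network has degree at most $3$. Let $W_0$ be the identity minus one sixth of its Laplacian.

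For (a), take $z\in\mathbb R^m$. Let $\mathcal D$ be the sum of $(z_i-z_j)^2$ over all edges, let $\mathcal D_a$ be its part inside arc $a$, and let $b_a$ be the mean of $z$ on that arc. By Cauchy–Schwarz, $(z_i-b_a)^2\le14\ell\mathcal D_a$ on the arc. A chord $ij$ between arcs $a$ and $a'$ therefore gives

$$(b_a-b_{a'})^2\le3(z_i-z_j)^2+42\ell(\mathcal D_a+\mathcal D_{a'}).$$

By (9), $\sum_a(b_a-\bar b)^2\lesssim\ell\mathcal D$. Hence $\sum_i(z_i-\bar b)^2\lesssim\ell^2\mathcal D$, which proves (a).

For (b), let $\mathcal A_1$ consist of positions $1,\dots,\ell$ of all arcs, and $\mathcal A_2$ of positions $5\ell+1,\dots,6\ell$. A path leaving $\mathcal A_2$ takes more than $\ell$ steps to reach a port or $\mathcal A_1$.

For (c), a simple path has at most three choices for its first step. After that it branches only at ports, in at most two ways. The chords form a matching, so a simple path of length $l$ visits at most $2(l/\ell+1)$ ports. There are at most $3\cdot4^{l/\ell+1}$ such paths from a given client. ∎

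#### 2) Proof of Theorem 2

By Lemma 6(a) and $\chi\ge2$, the matrix $W=W_0^{k_0}$ belongs to $\mathcal W(m,\chi)$ for a universal integer $k_0$. One round on $W$ can be simulated by $k_0$ rounds on $W_0$. It therefore suffices to work on $W_0$.

**(a) Scaling and chains of calls.** We use two families $(\hat f_i)$ with mean $\hat f$ and with $n\le2\sqrt\kappa$. In both, each $\hat f_i$ is $26$-weakly convex and has smoothness at most $26+56n^2\le250\kappa$. Set

$$\lambda=\frac\rho{250},\qquad f_i(x)=\frac{64\varepsilon^2}\lambda\hat f_i\Big(\frac{\lambda x}{8\varepsilon}\Big),\qquad R=\Big\lfloor\frac{\lambda\Delta}{256\varepsilon^2}\Big\rfloor.$$

Assumption 1 and the bound $\Delta$ on the gap hold. For large $c'$ we have $R\asymp N$ and $d\ge2\log(2m)$. By Lemma 5(b), $\|\nabla f(x)\|\ge2\varepsilon$ whenever $\mathrm{prog}(x)<d$.

Suppose that the output has progress $d$. We claim that there is a *full chain*: a sequence of $d$ calls, each preceding the next, in which the $l$-th has a query of progress $l-1$ and a response of progress $l$.

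Take a call that is minimal, in the order of Definition 2, among those with response of progress $d$. By Definition 2 and Lemma 5(c), its query has progress exactly $d-1$. Among the calls preceding it, take a minimal one with response of progress at least $d-1$, and continue in the same way.

It now suffices to show that a full chain exists with probability at most $1/2$.

**(b) The heterogeneity term.** Use exact gradients and

$$\hat f_i=\Upsilon+\frac m{|\mathcal A_1|}\mathbf 1_{\{i\in\mathcal A_1\}}\mathcal L_1+\frac m{|\mathcal A_2|}\mathbf 1_{\{i\in\mathcal A_2\}}\mathcal L_2.$$

Let $n$ be the largest even integer at most $\min\{2\sqrt\kappa,H/1000\}$. With $H_0=2000$ we have $n\ge2$ and $n\gtrsim h$.

By Lemma 5(a), both link gradients have norm at most $2n\min\{1,4\|\nabla\hat f\|\}$. Their coefficients in $\hat f_i-\hat f$ have absolute values summing to at most $14$. After scaling,

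$$\|\nabla f_i-\nabla f\|\le224\,n\min\{\varepsilon,\|\nabla f\|\}\le\frac H4\min\{\varepsilon,\|\nabla f\|\}.$$

Either $G\ge H\varepsilon/2$, or $B\ge H/2$ and then $B^2\ge1+H^2/16$. In both cases Assumption 3 follows from

$$\frac1m\sum_i\|\nabla f_i\|^2=\|\nabla f\|^2+\frac1m\sum_i\|\nabla f_i-\nabla f\|^2.$$

By Lemma 5(c), a full chain contains $Rn$ calls that alternate between $\mathcal A_1$ and $\mathcal A_2$. It therefore requires

$$T\ge(Rn-1)\chi/14\gtrsim N\chi h.\tag{10}$$

**(c) The computation and noise terms.** Take $\hat f_i=\hat f$ for all $i$, so that Assumption 3 holds, and take $n=2\lfloor\sqrt\kappa\rfloor$. Then $d\asymp N\sqrt\kappa$.

Attach to every possible call an independent Bernoulli variable with mean $\pi=\min\{1,64n\varepsilon^2/\sigma^2\}$, where $\pi=1$ if $\sigma=0$. The oracle multiplies coordinate $\mathrm{prog}(x)+1$ of the gradient by this variable divided by $\pi$. It is unbiased, and by Lemma 5(c) its variance is at most $64n\varepsilon^2(1-\pi)/\pi\le\sigma^2$. Every call in a full chain has Bernoulli variable $1$. Put

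$$u=\frac1{\pi K}=\max\Big\{\frac1K,\frac S{64n}\Big\}.$$

Give the $k$-th call of round $t$ the time $t-1+k/K$. If a call at $i$ precedes a call at $j$, their time difference is a multiple of $1/K$ greater than $(\mathrm{dist}(i,j)-1)_+$. Let $\theta>0$. The sum of $\pi e^{-\theta\cdot(\text{time difference})}$ over all successors of a call is then at most

$$\Sigma=\frac1{u\theta}\max_i\sum_je^{-\theta(\mathrm{dist}(i,j)-1)_+}.$$

The corresponding sum over first calls, measured from time $0$, is at most $m\Sigma$. A chain that ends at time $t_{\rm end}\le T$ has $e^{\theta(T-t_{\rm end})}\ge1$. A union bound over chains gives

$$\Pr(\text{a full chain exists})\le m\,e^{\theta T}\Sigma^d.$$

Since $d\ge2\log(2m)$, this is at most $1/2$ provided that

$$\Sigma\le e^{-1}\qquad\text{and}\qquad T\le\frac{d\log(1/\Sigma)}{2\theta}.\tag{11}$$

We always have $\Sigma\le m/(u\theta)$. For $\theta\ge2c_1/\chi$, Lemma 6(c) and a geometric series also give $\Sigma\lesssim(\theta^{-1}+\theta^{-2})/u$. Let $c_2$ be a small universal constant. We use (11) with three choices of $\theta$.

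- With $1/\theta=u/(em)$, we have $\Sigma\le e^{-1}$, so $\Omega(du/m)$ rounds are needed.
- If $u\le\chi^2$, take $1/\theta=c_2\min\{u,\sqrt u\}$. Then $\Sigma\le e^{-1}$, so $\Omega(d\,\tau(u))$ rounds are needed.
- If $u>\chi^2$, take $1/\theta=c_2\chi$. Then $\Sigma\le\chi^2/(eu)$, so again $\Omega(d\,\tau(u))$ rounds are needed.

The function $\tau$ is nondecreasing, $\tau(s)/s$ is nonincreasing, and $\tau(1/K)=1/K$. This instance therefore requires

$$T\gtrsim N\Big(\frac{\sqrt\kappa}K+\frac Sm+\sqrt\kappa\,\tau\Big(\frac S{\sqrt\kappa}\Big)\Big).\tag{12}$$

The larger of the bounds (10) and (12) is $\Omega(N\mathcal T)$. Choosing the corresponding instance proves Theorem 2. Corollary 1 follows from Theorems 1 and 2. ∎
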